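# A randomized $\tilde O(nr)$ time algorithm to verify strong structural controllability after preprocessing the state matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong structural controllability of a pair $(\mathcal A,\mathcal B)$ with $n$ states, $r$ inputs and $\nu$ non-zero entries is known to be verifiable in time $O(n+r+\nu)$, which is quadratic in $n$ for dense $\mathcal A$. We prove that once $\mathcal A$ has been preprocessed, in essentially matrix multiplication time, any $\mathcal B$ can be tested in time $O(nr\log^6 n)$, regardless of $\nu$. The algorithm is randomized and has polynomially small error probability. Entries may be zero, non-zero or arbitrary. A test may also replace $d$ columns of $\mathcal A$, in which case $r+d$ takes the place of $r$. If no diagonal entry of the state matrix is a fixed zero, we obtain a deterministic algorithm with almost linear preprocessing time. For any number of inputs, $n$ or more matrices $\mathcal B$ given together can be tested in amortized randomized time $O(n^{1.686})$ each, plus the time to read them. We also show that preprocessing is necessary for the first result, and that the factor $nr$ is optimal in the worst case for $2\le r\le n/2$.

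## I. Introduction

A pair of structural matrices $\mathcal A\in\{0,*,?\}^{n\times n}$, $\mathcal B\in\{0,*,?\}^{n\times r}$ is called *strong structurally controllable* if the system
$$\dot x(t)=Ax(t)+Bu(t)$$
is controllable for all real matrices $A$ and $B$ that vanish at the $0$-entries and do not vanish at the $*$-entries of $\mathcal A$ and $\mathcal B$. A $?$-entry imposes no restriction.

For pairs without $?$-entries, the study of this property goes back to Mayeda and Yamada [1]. Tests of complexity $O(n^3)$ and $O(n^2)$ were given in [2] and [3]. Weber, Reissig and Svaricek [4] then achieved $O(n+r+\nu)$, where $\nu$ is the number of non-zero entries. The property has been related to zero forcing [5], [6], and Jia et al. [7] characterized it in the presence of $?$-entries; see [8] for a recent survey. To our knowledge, the bound of [4] is still the best known cost per pair, even if many pairs with the same $\mathcal A$ are tested.

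In this paper, we remove $\nu$ from the cost per pair. After preprocessing $\mathcal A$, a randomized test of any $\mathcal B$ takes time $O(nr\log^6 n)$. For dense $\mathcal A$ and a bounded number of inputs, the cost drops from quadratic to nearly linear in $n$. We obtain subquadratic amortized bounds in two further settings: large batches of sparse input matrices with up to $O(n)$ columns, and networks with at most $n^{1-\varepsilon}$ inputs that change one column at a time. Nothing is gained for very sparse $\mathcal A$. For a single pair without preprocessing, we show that the bound of [4] cannot be improved.

Repeated tests arise whenever an input matrix is to be designed. The application that motivates [4] is the search for a matrix $\mathcal B$ with few columns, in which many candidates are tested against one $\mathcal A$. Related computations occur in the search for zero forcing sets [9] and in the study of networks whose edges are added or removed [10].

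Our main observation is that, unless the pair can be rejected outright, every set of rows that occurs in the classical test has a short description. On the cyclic part of a certain digraph, the set consists of $O(r\log^2 n)$ intervals of an order computable from $\mathcal A$ and $r$. On the acyclic part, it is described by $O(r)$ coefficients, up to rows that can be removed anyway.

Several of our tools are borrowed. Orders with few crossings are due to Welzl [11], and we construct one by repeated cycle covers in the spirit of [12]. Representing reachability by path sums over a finite field, with delayed or low-rank corrections, follows [13]–[15]. Watching two entries of each column is a technique from satisfiability solvers [16], and finding witnesses by random isolation follows [17].

Section II fixes notation, and Section III recalls the classical test. The main result is stated and proved in Section IV. Section V gives applications and lower bounds.

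## II. Notation and terminology

We write $[a;b]=\{a,\dots,b\}$, assume $n\ge2$, and put $L=\lceil\log_2 n\rceil$. For a structural matrix $\mathcal X$, the set of rows $i$ with $\mathcal X_{i,j}\ne0$ is denoted by $\operatorname{NZR}(j)$, and $\nu(\mathcal X)$ is the number of entries other than $0$. The indicator vector of a set $W$ is $\mathbf 1_W$. Paths and cycles in digraphs are directed. A single vertex is a path, and a loop is a cycle.

As in [4], matrices are given in compressed column storage: each column is an array of its row indices, in any order, here together with their symbols. We use a random access machine with words of logarithmic length.

By $\omega$ we denote any fixed number in $(2,3)$ that is strictly greater than the exponent of matrix multiplication over $\mathbb C$. That exponent is the same over $\mathbb Q$ [18, Ch. 15], and a bilinear algorithm over $\mathbb Q$ is valid modulo every sufficiently large prime. One may take $\omega=2.372$ [19], and by the recent preprint [20] any $\omega>9/4$. Since $\omega$ can always be decreased slightly, we absorb factors $n^{o(1)}$ into terms whose exponent involves $\omega$.

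We use the following result of [21]. In a network with $m$ arcs and polynomially bounded integer capacities and costs, an integral maximum flow or minimum cost circulation can be computed deterministically in time $m^{1+o(1)}$.

## III. Review of the test to be accelerated

Let $\mathcal X$ be a structural matrix with $n$ rows, and let $W\subseteq[1;n]$.

**Definition III.1.** A *step* on $W$ is a pair $(j,w)$ with $\operatorname{NZR}(j)\cap W=\{w\}$ and $\mathcal X_{w,j}=*$. It *uses* column $j$ and *removes* $w$ from $W$. A *run* is a sequence of steps starting from $W=[1;n]$, and it is *complete* if it ends with $W=\emptyset$. A non-empty set that admits no step is *stalled*.

A used column has no entry left in $W$, so it cannot be used again. Let $\bar{\mathcal A}$ arise from $\mathcal A$ by changing each diagonal $0$ to $*$ and every other diagonal entry to $?$.

**Theorem III.2** ([7, Thm. 12 and Cor. 15]). *The pair $(\mathcal A,\mathcal B)$ is strong structurally controllable if and only if both matrices $(\mathcal A,\mathcal B)$ and $(\bar{\mathcal A},\mathcal B)$ have a complete run. If no diagonal entry of $\mathcal A$ is $0$, the condition on $(\bar{\mathcal A},\mathcal B)$ suffices.*

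No run removes an element of a stalled set, since the first step to do so would be a step on that set. Hence a complete run exists if and only if there is no stalled set, and it is enough to compute any one maximal run.

The following *counter method* does this in linear time and is a variant of the algorithm in [4]. For each column, keep the number of its entries in $W$, the number of $*$-entries among them, and the sum of their row indices. The column admits a step exactly when the first two numbers are $1$, and the third is then the row to be removed. Such columns are kept in a queue. When a row is removed, the affected counters are found from the transpose of $\mathcal X$.

## IV. The main result

### A. Main result

Let $\mathcal A\in\{0,*,?\}^{n\times n}$ be given. A *query* consists of a matrix $\mathcal B\in\{0,*,?\}^{n\times r}$, $r\ge1$, and of replacements for $d\ge0$ columns of $\mathcal A$. It asks whether $(\mathcal A',\mathcal B)$ is strong structurally controllable, where $\mathcal A'$ results from the replacements. Neither $r$ nor $d$ is known in advance.

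**Theorem IV.1.** *Fix $c\ge1$.*

1. *From $\mathcal A$ alone, a randomized data structure of $O(n^2\log^3 n)$ words can be computed in time $O(n^\omega)$ that answers every query in time*
$$O\big(n(r+d)\log^6 n\big).$$
*For each query, the answer is wrong with probability at most $n^{-c}$.*

2. *Suppose that no diagonal entry of $\mathcal A$ or of the queried matrices $\mathcal A'$ is $0$. Then there is a deterministic data structure with preprocessing time $(n+\nu(\mathcal A))^{1+o(1)}$, size $O((n+\nu(\mathcal A))\log n)$ and query time $O(n(r+d)\log^3 n)$.*

3. *If $\mathcal A$ and matrices $\mathcal B_t\in\{0,*,?\}^{n\times r_t}$, $t\in[1;k]$, are given together, then all pairs $(\mathcal A,\mathcal B_t)$ can be tested in total time*
$$O\Big((k+n)\,n^{(1+\omega)/2}+\sum_{t=1}^k\big(r_t+\nu(\mathcal B_t)\big)\Big),$$
*each with error probability at most $n^{-c}$.*

The proof occupies Sections IV-B and IV-C. We may assume that $n$ is large. By Theorem III.2, it suffices to solve the following problem for $\mathcal P=\mathcal A$ and for $\mathcal P=\bar{\mathcal A}$.

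The square matrix $\mathcal P$ is known in advance. A matrix $\mathcal X$ is formed by deleting a set $\Delta$ of $d$ columns from $\mathcal P$ and appending $r+d$ *new* columns. The remaining columns of $\mathcal P$ are called *old*. We must decide whether $\mathcal X$ has a complete run.

For parts 1 and 2, let $q$ be the least power of two with $q\ge r+d$. If $q\ge n$, the counter method takes time $O(nq)$. So we assume $q<n$, which leaves at most $L$ values of $q$ to prepare for.

### B. Data structures

#### 1) The digraph of $\mathcal P$

Compute a maximum matching of rows and columns along the entries of $\mathcal P$ other than $0$. Permute the columns so that it lies on the diagonal, and relabel $\Delta$ accordingly. In part 2, we take the diagonal itself as the matching. Put
$$N(j)=\{i\mid \mathcal P_{i,j}\ne0\},\qquad Z=\{j\mid \mathcal P_{j,j}=0\}.$$
The matching has size $n-|Z|$. In a complete run, the steps that use old columns form a matching of size at least $n-q$. Hence the answer is negative if $|Z|>q$, and we assume $|Z|\le q$ from now on.

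Let $D$ be the digraph on $[1;n]$ with an arc $j\to i$ for each $i\in N(j)\setminus\{j\}$ and a loop at each $j$ with $\mathcal P_{j,j}\ne *$. Choose a maximal family $\mathcal C$ of vertex-disjoint cycles that contains all loops. This takes linear time: delete the vertices with loops, and run a depth-first search that deletes each cycle as soon as it closes.

Let $C$ be the set of vertices on these cycles, and let $F=[1;n]\setminus C$. Then $\mathcal P_{j,j}=*$ for $j\in F$, and $F$ induces an acyclic digraph. Fix a linear order $\prec$ on $F$ with $i\prec j$ for every arc $j\to i$ within $F$.

For $W\subseteq[1;n]$, define
$$\partial W=\{j\notin W\mid j\to i\text{ for some }i\in W\}.$$
For a run of $\mathcal X$ that ends with $W$, define
$$S=\{j\in[1;n]\setminus W\mid \text{column }j\text{ of }\mathcal P\text{ has not been used}\}.$$
Columns in $\Delta$ count as unused. The paths in the next lemma are a version of the forcing chains known from zero forcing.

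**Lemma IV.2.**

(a) *For every run, $\partial W\subseteq S$ and $|S|\le2q$.*

(b) *If $\mathcal X$ has a complete run, then there are at most $2q$ vertex-disjoint paths in $D$ whose union meets every cycle.*

*Proof.* (a) The inclusion holds because a used column has no entry in $W$. The run has $n-|W|$ steps, so it uses at least $n-|W|-q$ old columns. If an old column $j\in W$ has been used, then $j\notin N(j)$, that is, $j\in Z$. Thus at least $n-|W|-2q$ of the $n-|W|$ indices outside $W$ belong to used columns.

(b) Fix a complete run, and let $T$ be the set of rows $w$ that are not removed by the step $(w,w)$. Let $j$ be the vertex of a given cycle that is removed first. If $j\notin T$, then $\mathcal P_{j,j}=*$, so the cycle is not a loop. The successor of $j$ on the cycle then lies in $N(j)\cap W$ at the time of the step $(j,j)$, which is impossible. So $T$ meets every cycle.

Select the arc $j\to w$ for each step $(j,w)$ such that $j$ is old, $j\notin Z$ and $j\ne w$. Here $w\in T$. Row $j$ was removed before $w$ because $j\in N(j)$, and $j\in T$ because column $j$ is used only once. Each vertex has at most one selected incoming and one selected outgoing arc. The selected arcs therefore partition $T$ into paths. The first vertex of each path is removed by a new column or by a column in $Z$, so there are at most $2q$ paths. ∎

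#### 2) Data structure for $W\cap C$

We do not attempt to find the paths of Lemma IV.2(b). Their existence is enough to construct one order that serves all queries with the same $q$.

**Lemma IV.3.** *Given $p\in[1;2n]$, one can deterministically and in time $(n+\nu(\mathcal P))^{1+o(1)}$ do one of the following:*

- *conclude correctly that no family of at most $p$ vertex-disjoint paths meets every cycle of $D$;*
- *compute a linear order of $C$ in which $W\cap C$ is a union of $O(pL^2)$ intervals, for every $W\subseteq[1;n]$ with $|\partial W|\le p$.*

*Proof.* We may assume $C\neq\emptyset$. We build an undirected multigraph $\Gamma$ on $C$ and maintain a set $U\subseteq C$ that meets every component of $\Gamma$. Initially, $\Gamma$ consists of the cycles in $\mathcal C$, and $U$ contains one vertex of each. While $|U|\ge4pL$, we perform the following round.

*One round.* For $b\in[1;L]$, let $\chi(u)$ be the $b$-th binary digit of $u-1$. Form a network that consists of

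- nodes $(j,0)$ and $(j,1)$ of capacity $2$ for each $j\in[1;n]$, and a node $o$ of capacity $p$;
- arcs $(j,0)\to(i,0)$ and $(j,1)\to(i,1)$ for each arc $j\to i$ of $D$ with $i\ne j$;
- arcs in both directions between $o$ and every other node;
- a *switch arc* $(u,\chi(u))\to(u,1-\chi(u))$ of capacity $1$ for each $u\in U$.

We call the second coordinate of a node its *layer*. Compute an integral circulation that maximizes the total flow $f$ on the switch arcs, and keep the $b$ for which $f$ is largest. If $f<(|U|-p)/L$, stop with the first conclusion.

Otherwise, decompose the circulation into simple cycles of unit flow. Consider each cycle that contains switch arcs, say those of $u_1,\dots,u_s$ in cyclic order. Add the edges $u_1u_2,\dots,u_{s-1}u_s$ to $\Gamma$, and delete $u_2,\dots,u_s$ from $U$. Each switch arc lies on at most one cycle, so $U$ still meets every component.

*The first conclusion is correct.* Suppose that the paths exist. For each cycle of $\mathcal C$ that is not a loop, choose one of its vertices on the paths and insert there one tour of the cycle. This gives at most $p$ walks that visit all of $C$ and, in total, visit no vertex more than twice.

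Mark one visit of each $u\in U$. There are at least $|U|-p$ pairs of consecutive marked visits on a common walk. For some $b$, at least $(|U|-p)/L$ of these pairs have different values of $\chi$.

Follow each walk in the network for this $b$. Start from $o$ into layer $0$, take the switch arc at the marked visit of $u$ whenever the current layer is $\chi(u)$, and finally return to $o$. All capacities are respected. After the marked visit of $u$, the layer is always $1-\chi(u)$. So the switch arc is taken at the second member of each pair with different values of $\chi$, and $f\ge(|U|-p)/L$.

*Number of rounds.* At most $p$ cycles of the decomposition pass through $o$. Every other cycle has an even number of switch arcs. Since $p\le|U|/(4L)$, a round deletes at least
$$\frac{f-p}{2}\ \ge\ \frac12\Big(\frac{3|U|}{4L}-\frac{|U|}{4L}\Big)=\frac{|U|}{4L}$$
vertices from $U$. Hence there are $O(L^2)$ rounds. Node capacities are realized by splitting nodes, so we solve $O(L^3)$ minimum cost circulation problems with $O(n+\nu(\mathcal P))$ arcs each. This gives the time bound.

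*The order.* After the last round, join the fewer than $4pL$ vertices of $U$ by a path, which makes $\Gamma$ connected. Order $C$ by first visits in a depth-first traversal of a spanning tree of $\Gamma$.

Let $|\partial W|\le p$, and call an edge *cut* if exactly one of its ends is in $W$. A cycle leaves $W$ as often as it enters $W$, and it enters only from $\partial W$. So at most $2p$ of the initial edges are cut.

Likewise, the cycles of a round enter $W\times\{0,1\}$ only from $o$ or from $\partial W\times\{0,1\}$. By the node capacities, they do so at most $p+4p$ times in total. Each cut edge $u_tu_{t+1}$ accounts for an entry or an exit on its own segment of a cycle. So a round adds at most $10p$ cut edges, and $\Gamma$ has $O(pL^2)$ cut edges altogether.

The traversal passes each tree edge twice. Therefore membership in $W$ changes $O(pL^2)$ times along the order. ∎

We apply the lemma with $p=2q$. If it yields the first conclusion, the answer is negative by Lemma IV.2(b). Otherwise, by Lemma IV.2(a), the set $W\cap C$ has $O(qL^2)$ maximal intervals throughout every run. We store it as the list of these intervals.

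#### 3) Data structure for $W\cap F$

We compute in the field $\mathbb F_\pi$, where $\pi$ is a prime with $n^{c+5}\le\pi\le n^{O(1)}$. For each arc $j\to i$ with $j\in F$, choose an independent uniformly random weight $a_{j,i}\in\mathbb F_\pi$. Let $Q$ be the $n\times n$ matrix with these entries and zeros elsewhere. It is nilpotent, and we put $M=(I-Q)^{-1}$.

Consider a run that ends with $W$, and let
$$K=(S\cup\Delta)\cap F,\qquad\text{so that}\quad |K|\le3q.$$
Call a path *admissible* if its last vertex is in $W\cap(C\cup K)$ and all its other vertices are in $F\setminus K$. Let $W'$ be the set of first vertices of admissible paths. Define $\eta\in\mathbb F_\pi^n$, by recursion along $\prec$, through
$$\eta_j=(\mathbf 1_W)_j\quad(j\in C\cup K),\qquad \eta_j=\sum_{j\to i}a_{j,i}\,\eta_i\quad(j\in F\setminus K).\tag{1}$$
By the definition of $W'$,
$$j\in F\setminus K\text{ lies in }W'\iff j\text{ has an out-neighbor in }W'.\tag{2}$$

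**Example IV.4.** Let $N(1)=\{1\}$, $N(2)=\{1,2\}$, $N(3)=\{2,3\}$ and $N(4)=\{1,3,4\}$, where $\mathcal P_{1,1}={?}$ and the other listed entries are $*$. Then $C=\{1\}$ and $F=\{2,3,4\}$. Suppose that $\Delta=\emptyset$ and that a new column has removed row $2$. Then $W=\{1,3,4\}$, $K=\{2\}$ and $W'=\{1,4\}$. We have $\eta=(1,0,0,a_{4,1})^T=M(1,-a_{2,1},0,0)^T$. The only row of $W\setminus W'$ can be removed by the step $(3,3)$.

**Lemma IV.5.**

(a) *We have $W'\subseteq W$ and $W\setminus W'\subseteq F\setminus K$. The steps $(j,j)$, $j\in W\setminus W'$, taken in the order $\prec$, extend the run to one that ends with $W'$.*

(b) *With probability at least $1-n^2/\pi$, the support of $\eta$ is $W'$.*

(c) *We have $\eta=M(\mathbf 1_{W\cap C}+y)$ for a vector $y$ supported in $K$. Given $M$ and the prefix sums of its rows along the order of $C$, the entries $y_k$, $k\in K$, can be computed in time $O(q^2L^2)$.*

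*Proof.* (a) A vertex of $F\setminus K$ is not in $S$, hence not in $\partial W$. So an admissible path cannot enter $W$ from outside, and $W'\subseteq W$. Paths with one vertex give $W\cap(C\cup K)\subseteq W'$, which proves the second inclusion. Now let $j\in W\setminus W'$. Then $j\notin\Delta$ and $\mathcal P_{j,j}=*$. By (2), each out-neighbor of $j$ in $W$ belongs to $W\setminus W'$, and so it precedes $j$. Thus $(j,j)$ is a step when its turn comes.

(b) By (1), $\eta_j$ is the sum, over the admissible paths starting at $j$, of the products of their weights. Different paths give different monomials. So $\eta_j$ is a polynomial of degree less than $n$ in the weights, and it is non-zero exactly for $j\in W'$. By the Schwartz–Zippel lemma, such a non-zero polynomial vanishes with probability at most $n/\pi$.

(c) The vector $(I-Q)\eta$ vanishes on $F\setminus K$ and agrees with $\mathbf 1_W$ on $C$, which gives the representation. Restricting it to $K$ yields
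$$M_{K,K}\,y_K=(\mathbf 1_W)_K-(M\mathbf 1_{W\cap C})_K .$$
Each entry on the right is obtained from $O(qL^2)$ prefix sums. The matrix $M_{K,K}$ is unit triangular with respect to $\prec$, so substitution takes time $O(q^2)$. ∎

#### 4) Data structure for finding entries of a column

For each $\ell\in[0;L]$, draw $\kappa L$ independent *samples* $R\subseteq[1;n]$, each containing every row independently with probability $2^{-\ell}$. Here $\kappa$ is a sufficiently large integer depending on $c$. Let $h=O(L^2)$ be the total number of samples. A sample $R$ *isolates* $i$ in a set $Y$ if $R\cap Y=\{i\}$.

Also draw independent uniformly random $z_1,\dots,z_n\in\mathbb F_\pi$. For each sample $R$ and each $e\in\{0,1\}$, define an $n\times n$ matrix by
$$H^{R,e}_{j,i}=\begin{cases}i^e z_i,& i\in N(j)\cap R,\\ 0,&\text{otherwise.}\end{cases}$$

Let $\xi\in\mathbb F_\pi^n$ have support $\Omega$, and put $Y=N(j)\cap\Omega$. A *probe* of column $j$ with $\xi$ computes $\sigma_e=(H^{R,e}\xi)_j$ for each sample $R$. It *reports* the row $\sigma_1/\sigma_0$ whenever $\sigma_0\ne0$ and this quotient lies in $[1;n]$. It returns two distinct reported rows, or all of them if there are fewer than two.

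The probe is *correct* if the reported rows are exactly those isolated in $Y$ by some sample, and there are at least $\min\{2,|Y|\}$ of them.

**Lemma IV.6.** *If $j$ and $\xi$ are independent of the samples and of $z$, then the probe is correct with probability at least $1-2n^{-c-3}$.*

*Proof.* Let $m=|Y|$. If $m=1$, the samples with $\ell=0$ isolate the element of $Y$. If $m\ge2$, split $Y$ into two parts of size at least $m/3$, and choose $\ell$ with $m\le2^\ell<2m$. A sample for this $\ell$ isolates an element of a prescribed part with probability at least
$$\frac m3\cdot\frac1{2m}\cdot\Big(1-\frac1m\Big)^{m-1}>\frac1{18}.$$
For large $\kappa$, an element of each part is therefore isolated, except with probability at most $n^{-c-3}$.

Now fix a sample $R$. If $R\cap Y=\emptyset$, then $\sigma_0=0$. If $R\cap Y=\{i\}$, then $i$ is reported unless $z_i=0$. If $|R\cap Y|\ge2$, then for each $i\in[1;n]$ the expression
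$$\sigma_1-i\sigma_0=\sum_{k\in R\cap Y}(k-i)\,\xi_kz_k$$
is a non-zero linear form in $z$, and it vanishes with probability $1/\pi$. So a false or missing report occurs with probability at most $hn/\pi\le n^{-c-3}$. ∎

### C. Algorithm

#### 1) Initialization of the data structures

We compute the matching, the digraph $D$, the set $C$, and the outcome of Lemma IV.3 for each value of $q$. This takes time $(n+\nu(\mathcal P))^{1+o(1)}$.

For part 1, we also store $\mathcal P$ as a full array and compute $M$, the $2h$ matrices $H^{R,e}$, and the products $H^{R,e}M$. For each order of $C$, we store the prefix sums of the rows of $M$ and of these products. The matrix $I-Q$ is triangular after a permutation, so it can be inverted in matrix multiplication time. Altogether, this takes time $O(n^\omega)$ and $O(n^2L^3)$ words. Queries do not modify these data.

#### 2) Computation of the steps

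The new columns are handled by counters, at a cost of $O(q)$ per removed row. For each old column $j$, we only keep a *watch set* $G_j\subseteq N(j)\cap W$ of at most two rows. Initially it consists of $\min\{2,|N(j)|\}$ entries of the column. Each row has a doubly linked list of the columns that watch it.

The procedure $\operatorname{Remove}(j,w)$ marks column $j$ as used and deletes $w$ from $W$. It updates $S$, the intervals of $W\cap C$ and the counters. Then, for each old column $k$ with $w\in G_k$, it replaces $G_k$ by the result of a probe of $k$ with the current vector $\xi$. The algorithm is given in Fig. 1. One pass through lines 3–8 is called a *phase*.

```
1  W := [1;n]; initialize the counters and the watch sets
2  loop
3      compute K and y for the current run; ξ := η
4      while some j ∈ (W ∩ F) \ Δ satisfies G_j ⊆ {j}: Remove(j,j)
5      repeat q times
6          if no column admits a step: return whether W = ∅
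7          let (j,w) be the step of the first column that admits one
8          ξ_w := 0; Remove(j,w)
```
*Fig. 1. Test whether $\mathcal X$ has a complete run.*

In lines 6 and 7, an old column $j$ is regarded as admitting a step if $G_j=\{w\}$ and $\mathcal P_{w,j}=*$. These columns, and those that qualify in line 4, are kept in balanced search trees.

The vector $\xi$ is never written out. We store $y$ and the set $E$ of the at most $q$ rows removed in line 8 of the current phase, together with the values $\eta_w$, $w\in E$. We also keep the intervals of $W_0\cap C$, where $W_0$ is the value of $W$ at the start of the phase. For $H=H^{R,e}$, Lemma IV.5(c) gives
$$(H\xi)_j=(HM\mathbf 1_{W_0\cap C})_j+\sum_{k\in K}(HM)_{j,k}\,y_k-\sum_{w\in E}H_{j,w}\,\eta_w .\tag{3}$$
The right-hand side is evaluated in time $O(qL^2)$. Each value $\eta_w$ is obtained from $M$ within the same bound. A probe therefore takes time $O(qL^4)$.

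#### 3) Correctness and complexity

To apply Lemma IV.6, we need the probed vectors to be independent of the samples. We therefore define a *reference run*. Each of its phases first performs the steps of Lemma IV.5(a). It then performs $q$ further steps, always with the first column that admits one, and the run ends as soon as there is none.

The reference run is maximal, has at most $n/q+1$ phases, and involves no random choice. Associate with each phase its vector $\eta$, and the vectors obtained from $\eta$ by successively setting to zero the entries of the rows removed in the further steps. These at most $2n+1$ vectors depend on the weights, but not on the samples or on $z$.

Consider the event that every such $\eta$ has the support stated in Lemma IV.5(b), and that the probe of every column with every associated vector is correct. It fails with probability at most
$$(n+1)\,n^2/\pi+(2n+1)\,n\cdot2n^{-c-3}\le\tfrac12n^{-c}.$$
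We assume this event from now on.

**Lemma IV.7.** *After line 4 and after each execution of line 8, the algorithm has the same set $W$ and the same used columns as the reference run.*

*Proof.* Let $\Omega$ be the support of $\xi$, with $\Omega=[1;n]$ before the first phase. We prove by induction that, in addition, $\Omega$ never grows, $\Omega\subseteq W$, and every old column $j$ satisfies
$$G_j\subseteq N(j)\cap W,\qquad |G_j|<2\ \Longrightarrow\ N(j)\cap\Omega\subseteq G_j.\tag{4}$$
Property (4) holds initially and is preserved when $\Omega$ shrinks. It is also preserved by $\operatorname{Remove}(j,w)$ if $w\notin\Omega$, because the probes are correct.

At the start of a phase, $\Omega=W=W_0$. Line 3 shrinks $\Omega$ to the set $W'$ of Lemma IV.5. Suppose that $j$ qualifies in line 4. Since $j\in W_0$ and $j\notin\Delta$, we have $j\in F\setminus K$. By (4), $j$ has no out-neighbor in $W'$, and so $j\notin W'$ by (2). Thus line 4 removes only rows outside $\Omega$.

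Conversely, as long as $W\ne W'$, let $j$ be the $\prec$-first element of $W\setminus W'$. It has no out-neighbor in $W'$ by (2), and none in $W\setminus W'$ by its choice. Hence $G_j\subseteq\{j\}$, and $j$ qualifies. So line 4 removes exactly the rows of $W_0\setminus W'$ and marks their own columns as used, as the reference run does.

In lines 6 and 7 we therefore have $\Omega=W$. By (4), $G_j=\{w\}$ is then equivalent to $N(j)\cap W=\{w\}$. So the algorithm selects the step of the reference run, or stops with it, and line 8 preserves $\Omega=W$. ∎

Since the reference run is maximal, the answer is correct. It remains to count the probes.

Fix an old column $j$ and a sample $R$. The set $R\cap N(j)\cap\Omega$ only shrinks, so $R$ isolates at most one row for this column during the whole execution. Hence at most $h+2$ different rows ever belong to $G_j$. Each probe of $j$ is caused by the removal of one of them. There are thus at most $n(h+2)$ probes, of total cost $O(nqL^6)$.

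Line 3 costs $O((n/q+1)q^2L^2)=O(nqL^2)$ in total. The remaining work is $O(qL^2)$ per removed row and $O(L)$ per probe. If the assumed event fails, we abort with an arbitrary answer when the time bound is exceeded. Applying this to both choices of $\mathcal P$ proves part 1 of Theorem IV.1.

#### 4) State matrices without zeros on the diagonal

In part 2, only $\mathcal P=\bar{\mathcal A}$ has to be considered. All its diagonal entries are $?$, so $Z=\emptyset$ and $C=[1;n]$. An old column $j$ can admit a step only if $j\notin W$ and the column is unused, that is, if $j\in S$. We keep counters for the new columns and for those in $S\setminus\Delta$. By Lemma IV.2(a), these are at most $3q$ columns.

For each order of $C$, the preprocessing sorts every column of $\mathcal P$ and stores prefix sums for the three counters. This requires $O((n+\nu(\mathcal A))L)$ words. A query first expands the new columns into full arrays.

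After a row $w$ has been removed, the existing counters are updated with at most one binary search per column. The counters of column $w$, if needed, are initialized with two binary searches for each of the $O(qL^2)$ intervals of $W$. The next step is found by scanning the counters. Each step thus takes time $O(qL^3)$, and no randomness is involved. This proves part 2.

#### 5) Many input matrices

For part 3, we use only the matrices $H^{R,e}$ and the watch sets, and we take $\xi=\mathbf 1_W$. Divide the pairs into $\lceil k/n\rceil$ groups of at most $n$, and process the runs of a group together.

The columns of $\mathcal B_t$ are handled by the counter method in total time $O(n+r_t+\nu(\mathcal B_t))$. A run takes its next step from the queue of that method if possible, and otherwise from the first old column that admits one. This rule defines a run that involves no random choice. By Lemma IV.6, all probes with its at most $n+1$ vectors $\mathbf 1_W$ are correct, except with probability at most $\frac12n^{-c}$. In that event, (4) holds with $\Omega=W$. So the algorithm follows this run and makes at most $n(h+2)$ probes. A run that exceeds its time bound is aborted.

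Put $\tau=\lceil n^{(\omega-1)/2}\rceil$. In each phase, every unfinished run performs up to $\tau$ steps. At the start of the phase, we multiply each $H^{R,e}$ by the matrix whose columns are the current vectors $\mathbf 1_W$ of the group. A probe reads the relevant entries of these products and subtracts the contributions of the at most $\tau$ rows removed since then. It takes time $O(h\tau)$.

Apart from the counters, a group therefore costs
$$O\big((n/\tau+1)\,h\,n^\omega+n^2h^2\tau\big)=O\big(n^{(3+\omega)/2}L^4\big).$$
The logarithmic factor is absorbed as agreed in Section II. This completes the proof of Theorem IV.1. ∎

## V. Applications and lower bounds

All bounds below are asymptotic. We have not implemented the algorithms.

### A. Minimization

In a search over input matrices with a bounded number of columns, as in [4], each candidate now costs $O(n\log^6n)$ instead of $O(n+\nu)$. For example, fix $r$ and consider the matrices $\mathcal B$ whose $r$ columns each consist of a single $*$-entry. All those that make $(\mathcal A,\mathcal B)$ strong structurally controllable can be listed in time $O(n^\omega+n^{r+1}\log^6n)$. Taking $c=r+1$ bounds the total error probability by $1/n$. Separate linear time tests give $O(n^{r+2})$ for dense $\mathcal A$.

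### B. Changing networks

An *update* replaces one column of $\mathcal A$ or $\mathcal B$. This includes the insertion or deletion of an edge of the underlying network.

**Corollary V.1.** *Let updates arrive one at a time, independently of the algorithm's random choices. After an initialization in time $O(n^\omega)$, strong structural controllability can be verified after every update in amortized time*
$$O\big(n^{(1+\omega)/2}+nr\log^6n\big),$$
*with error probability at most $n^{-c}$ per answer. If no diagonal entry of $\mathcal A$ is ever $0$, amortized time $n^{3/2+o(1)}+O(nr\log^3n)$ is achieved deterministically.*

*Proof.* Rebuild the data structure after every $d$ updates, and in between treat the changed columns as part of the query. Use part 1 of Theorem IV.1 with $d=\lceil n^{(\omega-1)/2}\rceil$, or part 2 with $d=\lceil\sqrt n\,\rceil$. ∎

### C. Lower bounds

The first two statements below show that neither the preprocessing nor the factor $nr$ can be dispensed with. All matrices in this subsection have entries in $\{0,*\}$.

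**Proposition V.2.** *Consider algorithms that verify strong structural controllability with error probability at most $1/3$.*

(a) *Let $1\le\mu\le(n-1)(n-2)/2$. Without preprocessing, $\Omega(\mu)$ input cells must be read in expectation for some pair with $r=1$ and $\nu=\mu+n+1$.*

(b) *Let $2\le r\le n/2$. There is a matrix $\mathcal A$ such that, after any preprocessing of it, $\Omega(nr)$ cells of some $\mathcal B$ with $r$ columns must be read in expectation.*

*Proof.* If changing one input cell changes the correct answer, then that cell must be read with probability at least $1/3$. It suffices to exhibit enough such cells.

(a) Let $\mathcal B$ have a single $*$ in row $1$. Let $\mathcal A$ have $*$-entries at $(j+1,j)$ for $j<n$, at $(n,n)$, and at $\mu$ positions $(i,j)$ with $i\le j\le n-2$. In both tests of Theorem III.2, the input column removes row $1$, and column $j$ then removes row $j+1$. So the pair is strong structurally controllable. If the row index of one of the $\mu$ entries, say in column $j$, is changed to $n$, then $[j+1;n]$ is stalled for $(\bar{\mathcal A},\mathcal B)$.

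(b) Let the $*$-entries of $\mathcal A$ be at $(i,i+1)$ for $i\le n-r$. Since $\mathcal A$ is strictly upper triangular, $(1,1),\dots,(n,n)$ is a complete run of $(\bar{\mathcal A},\mathcal B)$ for every $\mathcal B$. Let column $r$ of $\mathcal B$ consist of $*$-entries only, and let column $k<r$ have them in the rows $[1;n-r]\cup\{n-r+k\}$. Then $(\mathcal A,\mathcal B)$ has a complete run. If a row index in $[1;n-r]$ of a column $k<r$ is changed to $n$, then $\{n-r+k,\,n\}$ is stalled. There are $(r-1)(n-r)\ge nr/4$ such cells. ∎

Finally, we relate the preprocessing time in part 1 of Theorem IV.1 to triangle detection, which is conjectured to require matrix multiplication time; see [22].

**Proposition V.3.** *Suppose that queries with $r=2$ and $d=1$ can be answered in time $T_1(n)$, with error probability at most $n^{-2}$, after preprocessing in time $T_0(n)$. Then a triangle in a graph with $m$ vertices can be detected with bounded error in time $O(m^2+T_0(n)+mT_1(n))$, where $n=3m+3$.*

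*Proof.* Write $u\sim v$ for adjacency. The rows are, in this order, $t$, $t'$, all $\alpha_v$, all $\beta_v$, all $\gamma_v$, and $s$, where $v$ ranges over the vertices. The matrix $\mathcal A$ has two zero columns, followed by columns with the supports
$$\{t,t'\},\qquad\{\alpha_v\},\qquad\{\beta_v\}\cup\{\alpha_u\mid u\sim v\},\qquad\{\gamma_v\}\cup\{\beta_u\mid u\sim v\},$$
in the corresponding order. The query for a vertex $v$ replaces the column $\{\alpha_v\}$ by $\{t,t',\alpha_v\}$. Its input columns are $\{s\}$ and $\{t\}\cup\{\gamma_u\mid u\sim v\}$. The matrix $\mathcal A'$ is strictly upper triangular, so only runs of $(\mathcal A',\mathcal B)$ matter.

If $v$ lies on a triangle, then the set
$$\{t,t',\alpha_v\}\cup\{\beta_u\mid u\sim v\}\cup\{\gamma_u\mid u\text{ and }v\text{ have a common neighbor}\}$$
meets no column in exactly one row, and so it is stalled. Otherwise, we can remove in turn $s$, the $\alpha_u$ with $u\ne v$, the $\beta_u$ with $u\not\sim v$, the $\gamma_u$ with $u\sim v$, then $t$, $t'$, $\alpha_v$, and finally the remaining $\beta_u$ and $\gamma_u$. Hence $m$ queries decide whether the graph has a triangle. ∎

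## References

[1] H. Mayeda and T. Yamada, "Strong structural controllability," *SIAM J. Control Optim.*, vol. 17, 1979.

[2] K. J. Reinschke, F. Svaricek, and H.-D. Wend, "On strong structural controllability of linear systems," *Proc. IEEE Conf. Decision and Control*, 1992.

[3] A. Chapman and M. Mesbahi, "On strong structural controllability of networked systems: A constrained matching approach," *Proc. American Control Conf.*, 2013.

[4] A. Weber, G. Reissig, and F. Svaricek, "A linear time algorithm to verify strong structural controllability," *Proc. IEEE Conf. Decision and Control*, 2014. arXiv:1412.6792.

[5] N. Monshizadeh, S. Zhang, and M. K. Camlibel, "Zero forcing sets and controllability of dynamical systems defined on graphs," *IEEE Trans. Automat. Control*, vol. 59, 2014.

[6] M. Trefois and J.-C. Delvenne, "Zero forcing number, constrained matchings and strong structural controllability," *Linear Algebra Appl.*, vol. 484, 2015.

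[7] J. Jia, H. J. van Waarde, H. L. Trentelman, and M. K. Camlibel, "A unifying framework for strong structural controllability," *IEEE Trans. Automat. Control*, vol. 66, 2021. Statements are numbered as in arXiv:1903.03353.

[8] L. Ballotta et al., "Sparsity in control problems: Recent trends and open challenges," arXiv:2610.09787, 2026.

[9] B. Brimkov, C. C. Fast, and I. V. Hicks, "Computational approaches for zero forcing and related problems," arXiv:1704.02065.

[10] S. S. Mousavi, M. Haeri, and M. Mesbahi, "Strong structural controllability of networks under time-invariant and time-varying topological perturbations," arXiv:1904.09960.

[11] E. Welzl, "Partition trees for triangle counting and other range searching problems," *Proc. Symp. Computational Geometry*, 1988.

[12] A. M. Frieze, G. Galbiati, and F. Maffioli, "On the worst-case performance of some algorithms for the asymmetric traveling salesman problem," *Networks*, vol. 12, 1982.

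[13] V. King and G. Sagert, "A fully dynamic algorithm for maintaining the transitive closure," *J. Comput. System Sci.*, vol. 65, 2002.

[14] C. Demetrescu and G. F. Italiano, "Mantaining dynamic matrices for fully dynamic transitive closure," arXiv:cs/0104001.

[15] J. van den Brand and T. Saranurak, "Sensitive distance and reachability oracles for large batch updates," *Proc. FOCS*, 2019. arXiv:1907.07982.

[16] M. W. Moskewicz, C. F. Madigan, Y. Zhao, L. Zhang, and S. Malik, "Chaff: Engineering an efficient SAT solver," *Proc. Design Automation Conf.*, 2001.

[17] R. Seidel, "On the all-pairs-shortest-path problem in unweighted undirected graphs," *J. Comput. System Sci.*, vol. 51, 1995.

[18] P. Bürgisser, M. Clausen, and M. A. Shokrollahi, *Algebraic Complexity Theory*. Springer, 1997.

[19] J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, and R. Zhou, "More asymmetry yields faster matrix multiplication," *Proc. SODA*, 2025.

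[20] OpenAI, "An upper bound of 9/4 for the matrix multiplication exponent," preprint, github.com/openai/math, 2026.

[21] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, and A. Sidford, "A deterministic almost-linear time algorithm for minimum-cost flow," *Proc. FOCS*, 2023.

[22] J. Nogler, A. Totschnig, and V. Vassilevska Williams, "Asteroidal triples and friends in (likely necessary) matrix multiplication time," arXiv:2610.22133, 2026.
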